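# The Information Matrix of Recurrent Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the null space and the rank of the Fisher information matrix of a recurrent perceptron at every parameter value. The network has $H$ tanh or logistic units with arbitrary connections and a common fixed leak. It starts at rest and runs in discrete or continuous time. The inputs have at least $2H$ steps, or $2H$ constant pieces of random duration, and are drawn from any density. The matrix is singular if and only if a unit is silent, a unit has no path to the output, or two units are synchronous up to sign. Such units can be eliminated without changing the input-output map. In discrete time the length $2H$ cannot be reduced. The known singularity conditions for three-layer and deep feedforward perceptrons follow as special cases.

## 1 INTRODUCTION

Many criteria for choosing training data involve the inverse of a Fisher information matrix, so one needs to know when this inverse exists. Fukumizu (1996a, 1996b) answered the question for three-layer perceptrons. The matrix is singular exactly when a hidden unit has no incoming weights, has no outgoing weights, or duplicates another unit up to sign. Grohs and Trödler (2026) extended this criterion to layered feedforward tanh networks of any depth. Both results exclude feedback.

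A related question is whether the input-output map determines the weights. It was studied for feedforward networks by Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021). For recurrent networks, Albertini and Sontag (1993a, 1993b) proved uniqueness under genericity assumptions, which require the rows of the input matrix to be nonzero and distinct up to sign. Defourneau and Petreczky (2019) gave sufficient conditions for minimality. Uniqueness does not settle our question, since an injective map can have a singular derivative.

We treat recurrent networks started at rest, with no assumption on the weights. For inputs of length at least $2H$, we find the singularity condition together with the whole null space and the rank. The answer is the same in discrete and continuous time. Because the null space is explicit, the result also decides singularity for submodels with sparse, shared or low-rank weights.

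## 2 TRAINING DATA FOR A RECURRENT NETWORK

### 2.1 THE MODEL

Consider a network with $L$ inputs, $H\ge1$ hidden units and $M$ outputs:

$$z^+=\rho z+\tanh(a)-\tanh(b),\qquad a=Wz+Ux+b,\qquad z(0)=0. \tag{1}$$

Here $z^+$ means $z(t+1)$ in discrete time and $dz/dt$ in continuous time, and $\tanh$ acts on each component. The leak $\rho$ is any fixed real number. The output is $Cz+\eta$, and the parameter is $\theta=(W,U,b,C,\eta)$. We write $W_j$ and $U_j$ for the $j$th rows. Since $1/(1+e^{-t})=(1+\tanh(t/2))/2$, logistic units give the same model after a linear change of parameters.

The term $-\tanh(b)$ places the rest state at the origin. For $\rho=0$ in discrete time, $h=z+\tanh b$ obeys the usual equation

$$h(t+1)=\tanh(Wh(t)+Ux(t)+\beta),\qquad \beta=b-W\tanh b, \tag{2}$$

and starts at a fixed point of the unforced network.

An *experiment* $\omega$ of length $T$ is defined as follows.

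- In discrete time, it is a sequence $(x(0),\dots,x(T-1))\in\mathbf R^{LT}$.
- In continuous time, it is a piecewise constant input with values $x_1,\dots,x_T\in\mathbf R^L$ and durations $\tau_1,\dots,\tau_T>0$.

Let $f(\omega;\theta)$ be the output at the end of the experiment. It is real analytic in $(\omega,\theta)$. We observe $f(\omega;\theta)$ with additive noise $N(0,\sigma^2I_M)$.

### 2.2 THE CRITERION

Draw experiments from a probability density $r$. Up to the factor $\sigma^{-2}$, the information matrix is

$$J(\theta)=\int \Big(\frac{\partial f}{\partial\theta}\Big)^{\!\top}\frac{\partial f}{\partial\theta}\;r(\omega)\,d\omega .$$

We assume only that this integral is finite. The method of Fukumizu (1996a) chooses $r$ to minimize $\mathrm{Tr}[IJ^{-1}]$, where $I$ is the same integral taken over the distribution of inputs met in use.

Let $\delta f$ denote the derivative of $f$ in a direction $\delta\theta=(\delta W,\delta U,\delta b,\delta C,\delta\eta)$. Then $\delta\theta^\top J\delta\theta=\int\|\delta f\|^2r\,d\omega$. A nonzero analytic function on a connected open set vanishes only on a null set. Hence

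$$\delta\theta\in\ker J\iff \delta f(\omega)=0\ \text{ for all }\omega. \tag{3}$$

## 3 SINGULARITY OF THE INFORMATION MATRIX

### 3.1 A PROBLEM CAUSED BY FEEDBACK

The feedforward conditions miss some singularities of (1). Take

$$W=\begin{pmatrix}1&2\\0&3\end{pmatrix},\qquad U=\begin{pmatrix}1\\1\end{pmatrix},\qquad b=0,\qquad C=(1,0). \tag{4}$$

Both units receive the input, both have a path to the output, and their weight vectors differ. However, the rows of $W$ have equal sums, so $z_1=z_2$ at all times. Thus $\delta C=(1,-1)$ is a null direction. This is synchrony in the sense of coupled cell networks (Stewart et al., 2003; Aguiar and Dias, 2020). We use the refinement procedure familiar from that theory to detect it.

Let $X\subset\mathbf R^H$ be a linear subspace. Restrict the affine functions $a_j=W_jz+U_jx+b_j$ to $X\times\mathbf R^L$. Call unit $j$ *silent* if $a_j$ is constant there. Divide the other units into classes $B_1,\dots,B_K$, putting $i$ and $j$ in the same class when $a_i=\pm a_j$ there. These data form the *pattern* of $X$.

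Choose a representative $j_k\in B_k$ and write $A_k=a_{j_k}$. Let $v_k\in\{0,\pm1\}^H$ be the vector supported on $B_k$ such that $a_j=(v_k)_jA_k$ on $X\times\mathbf R^L$ for $j\in B_k$. Put

$$\Phi(X)=\mathrm{span}(v_1,\dots,v_K).$$

This subspace determines the pattern. It is defined by the equations $z_j=0$ whenever $a_j$ is constant, and $z_i=\pm z_j$ whenever $a_i=\pm a_j$, with the same sign. Enlarging $X$ can only remove equations, so $\Phi$ is monotone. Therefore the sequence

$$R_0=\{0\},\qquad R_{t+1}=\Phi(R_t)$$

increases, and $R:=R_H$ satisfies $\Phi(R)=R$. We shall use two consequences.

- If $\Phi(X)\subset X$, then $R\subset X$.
- For $t\ge H-1$, the patterns of $R_t$ and $R$ coincide.

Unless another subspace is named, "silent", "class" and $K=\dim R$ refer to the pattern of $R$.

For $1\le k\le K$, let $E_k$ be the coordinate projection onto $B_k$. Let $E_0$ be the diagonal matrix with entries $\tanh'(b_j)$ at the silent units and zero elsewhere. Let $O$ be the smallest space of row vectors that contains the rows of $C$ and is closed under the maps

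$$c\mapsto cE_kW\qquad(0\le k\le K).$$

This is an observability space of the kind used for bilinear systems (D'Alessandro et al., 1974). Put $O_k=\{cE_k:c\in O\}$ and $n_k=\dim O_k$.

Finally, unit $j$ has a *path to the output* if there are units $i_1,\dots,i_n=j$, with $n\ge1$, such that column $i_1$ of $C$ is nonzero and $W_{i_1i_2}\cdots W_{i_{n-1}i_n}\ne0$. A condition of this type occurs in the observability theorem of Albertini and Sontag (1994).

### 3.2 THE NULL SPACE AND THE SINGULARITY CONDITION

**Theorem 1.** *Consider the network (1) in discrete or continuous time. Let $T\ge2H$, and let $r$ be any density for which $J$ is finite. The following hold at every $\theta$.*

**(a)** *A direction $\delta\theta$ belongs to $\ker J$ if and only if*

$$
\begin{aligned}
&\delta\eta=0,\qquad \delta C\,R=0,\\
&O_k\,\delta W\,R=0,\qquad O_k\,\delta U=0 &&(0\le k\le K),\\
&O_k\,\delta b=0 &&(1\le k\le K).
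\end{aligned}
\tag{5}
$$

**(b)** *The rank is*

$$\operatorname{rank}J=M(K+1)+(K+L)\,n_0+(K+L+1)(n_1+\dots+n_K).$$

**(c)** *$J$ is singular if and only if at least one of the following holds:*

*(i) some unit is silent;*

*(ii) some unit has no path to the output;*

*(iii) two different units belong to the same class.*

*In discrete time, for every $H$ there is a network that satisfies none of (i)–(iii) and has singular $J$ for all $T<2H$.*

We call a network *irreducible* if none of (i)–(iii) holds. For a smooth submodel $\vartheta\mapsto\theta(\vartheta)$, the chain rule shows that the null space is the preimage of (5) under $d\theta/d\vartheta$.

The proof rests on one lemma, which we now state. Fix $\theta$ and $\delta\theta$, and let $\xi$ be the derivative of $z$ in the direction $\delta\theta$. Then $\xi(0)=0$ and $\delta f=C\xi+\delta C\,z+\delta\eta$. With $\alpha=W\xi+\delta W\,z+\delta U\,x$, we have

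$$\xi^+=\rho\xi+\mathrm{diag}(\tanh'a)(\alpha+\delta b)-\mathrm{diag}(\tanh'b)\,\delta b .$$

Suppose $z$ lies in a subspace $X$, and form $v_k,A_k,E_k$ from the pattern of $X$. Since $\tanh$ is odd and $\tanh'$ is even,

$$z^+=\rho z+\sum_{k=1}^K v_k(\tanh A_k-\tanh b_{j_k}), \tag{6}$$

$$\xi^+=\rho\xi+E_0\alpha+\sum_{k=1}^K E_k\big\{\tanh'(A_k)(\alpha+\delta b)-\tanh'(b_{j_k})\,\delta b\big\}. \tag{7}$$

By (6), $z$ always stays in $R$. In discrete time, induction gives the sharper statement $z(t)\in R_t$.

In discrete time, let $\Omega_t\subset\mathbf R^{2H}$ be the set of possible values of $(z(t),\xi(t))$. Zero input leaves $(0,0)$ fixed, so $0\in\Omega_t\subset\Omega_{t+1}$. In continuous time, let $\Omega$ be the set of values of $(z,\xi)$ reachable from $0$ with finitely many constant pieces, where durations of either sign are allowed. In this case put $\Omega_t=\Omega$ for every integer $t$.

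**Lemma 1 (separation).** *Let $t\ge H-1$. Let $\gamma_1,\dots,\gamma_K$ be real constants, and let $q_0,\dots,q_K$ be real affine functions of $(z,\xi,x)$. Suppose that*

$$\sum_{k=1}^K\big(\gamma_k\tanh A_k+q_k\tanh'A_k\big)=q_0 \tag{8}$$

*on $\Omega_t\times\mathbf R^L$. Then every $\gamma_k$ is zero, and every $q_k$ vanishes on $\Omega_t\times\mathbf R^L$.*

*In continuous time, moreover, an affine function of $(z,\xi)$ that vanishes at the end of every experiment of a given length $T\ge2H$ vanishes on $\Omega$.*

**Proof of Theorem 1, given Lemma 1.**

*Sufficiency in (a).* Let $\mathcal N=\{\xi:O\xi=0\}$. By the definition of $O$, we have $C\mathcal N=0$ and $E_kW\mathcal N\subset\mathcal N$. Under (5), the vectors $E_k\delta W z$ and $E_k\delta U x$ lie in $\mathcal N$ for $z\in R$ and $k\ge0$. So does $E_k\delta b$ for $k\ge1$. Hence (7) keeps $\xi$ in $\mathcal N$, and $\delta f=0$.

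*Necessity in (a).* Say that a pair of row vectors $(c,c')$ is *null at $t$* if $c\xi+c'z=0$ on $\Omega_t$. Let $\delta\theta\in\ker J$. Zero input gives $\delta\eta=0$. By (3) and the last part of Lemma 1, each pair of corresponding rows $(C_i,\delta C_i)$ is null at $T$.

We claim that if $(c,c')$ is null at $t+1$ and $t\ge H-1$, then

$$
\begin{gathered}
c'R=0,\qquad cE_k\delta U=0\ \ (k\ge0),\qquad cE_k\delta b=0\ \ (k\ge1),\\
(cE_kW,\;cE_k\delta W)\ \text{ is null at }t\ \ (k\ge0).
\end{gathered}
\tag{9}
$$

On $\Omega_t\times\mathbf R^L$ we have both $c\xi+c'z=0$ and $c\xi^++c'z^+=0$. In continuous time the second identity follows by differentiating the first along trajectories. Substituting (6) and (7) gives an identity (8) with

$$\gamma_k=c'v_k,\qquad q_k=cE_k(\alpha+\delta b)\ \ (k\ge1),\qquad q_0=\text{const}-cE_0\alpha .$$

By Lemma 1, all of these vanish. Thus $c'R=0$. Evaluation at $(z,\xi,x)=0$ shows that $cE_k\delta b=0$ for $k\ge1$ and that the constant is zero. Hence $cE_k\alpha=0$ on $\Omega_t\times\mathbf R^L$ for all $k\ge0$. Since $x$ is free, (9) follows.

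Applied to $(C_i,\delta C_i)$, the claim gives $\delta C\,R=0$.

Next, $O$ is spanned by the vectors

$$c=C_iE_{k_1}W\cdots E_{k_n}W,\qquad 0\le n\le H-1,$$

because the span grows strictly with $n$ until it stabilizes. For such a $c$, applying (9) $n$ times gives a pair $(c,c')$ that is null at $T-n\ge H+1$. One more application gives the conditions on $cE_k\delta U$ and $cE_k\delta b$. It also shows that $(cE_kW,cE_k\delta W)$ is null at $T-n-1\ge H$. A last application gives $cE_k\delta W\,R=0$. This proves (5).

*Part (b).* The spaces $O_0,\dots,O_K$ have disjoint supports, so their sum is direct. Put $n_*=n_1+\dots+n_K$. The conditions (5) on $\delta\eta,\delta C,\delta W,\delta U,\delta b$ have codimensions

$$M,\qquad MK,\qquad K(n_0+n_*),\qquad L(n_0+n_*),\qquad n_*,$$

respectively. Their sum is the stated rank.

*Part (c).* Condition (i) or (iii) holds exactly when $K<H$. In that case some nonzero $\delta C$ annihilates $R$, so $J$ is singular.

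Suppose $K=H$. Then $E_0=0$, and we may number the classes so that $E_j$ is the projection onto coordinate $j$. The only possibly nonzero column of $CE_{i_1}W\cdots WE_{i_n}$ is column $i_1$ of $C$ multiplied by $W_{i_1i_2}\cdots W_{i_{n-1}i_n}$. Thus $n_j=1$ if $j$ has a path to the output, and $n_j=0$ otherwise. By (b), the rank equals the number of parameters exactly when (ii) fails.

*Sharpness.* Take a chain in which the input feeds only unit 1, the only nonzero entries of $W$ are $W_{j+1,j}=1$, and the output reads only unit $H$. Here $R_t$ is spanned by the first $t$ coordinate vectors for $t\le H$, so the network is irreducible. In discrete time, $z_j(t)=0$ for $t<j$. If only $W_{1H}$ is varied, it follows that $\xi_j(t)=0$ for $t<H+j$. Hence $\delta f=0$ when $T<2H$. ∎

### 3.3 SEPARATION IN DISCRETE TIME

In both time settings we prove Lemma 1 by moving all the $A_k$ along a line while preserving (8). The following one-variable statement then applies. Its proof is the pole argument used for three-layer networks (Fukumizu, 1996b).

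**Lemma 2.** *Let $m_k\ne0$ and $\beta_k$ be real, with the pairs $(m_k,\beta_k)$ distinct up to sign. Suppose that a finite sum*

$$\sum_k\big\{\gamma_k\tanh(m_ks+\beta_k)+(\mu_k+\mu_k's)\tanh'(m_ks+\beta_k)\big\}$$

*with real coefficients is an affine function of $s$ on an open interval. Then $\gamma_k=\mu_k=\mu_k'=0$ for all $k$.*

**Proof.** The identity extends meromorphically to $\mathbf C$. After changing signs, we may assume that all $m_k>0$. If some term has a nonzero coefficient, choose such a term $k$ with $m_k$ largest. Put $s_0=(i\pi/2-\beta_k)/m_k$.

No other nonzero term has a pole at $s_0$. A smaller slope gives poles farther from the real axis, and an equal slope gives poles with a different real part. The double pole of term $k$ must therefore vanish, so $\mu_k+\mu_k's_0=0$. Since $s_0$ is not real, $\mu_k=\mu_k'=0$. The remaining simple pole forces $\gamma_k=0$, a contradiction. ∎

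In discrete time, the required motion comes from the following case of a theorem of Ax (1971, Theorem 3).

**Ax's theorem.** *Let $y_1,\dots,y_N$ be real analytic functions on $\mathbf R^n$ that are linearly independent over $\mathbf Q$ modulo constants. Then the field $\mathbf R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree over $\mathbf R$ at least $N$ plus the generic rank of the matrix $(\partial y_l/\partial x_i)$.*

**Lemma 3.** *Let $g_1,\dots,g_m$ be real analytic functions on $\mathbf R^n$. Suppose that each lies in the real span $V$ of $1$, the coordinates $x_i$, and the functions $\tanh g_j$. Let $\phi:V\to\mathbf R$ be linear with $\phi(1)=0$. If a real polynomial $\Pi$ satisfies $\Pi(x,\tanh g_1,\dots,\tanh g_m)=0$ for all $x$, then*

$$\Pi\big(x,\tanh(g_1+s\phi(g_1)),\dots,\tanh(g_m+s\phi(g_m))\big)=0$$

*for all $x$ and all real $s$.*

**Proof.** Consider the rational span of the $x_i$ and the $g_j$ modulo constants. Choose a basis from among these functions, and divide it by a suitable integer. This gives a basis $y_1,\dots,y_N\in V$ such that

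$$2g_j=\sum_l\nu_{jl}\,y_l+c_j,\qquad \nu_{jl}\in\mathbf Z,\quad c_j\in\mathbf R .$$

Put $u_l=e^{y_l}$. Then $\tanh g_j=\Theta_j(u)$, where

$$\Theta_j(u)=\frac{e^{c_j}\prod_l u_l^{\nu_{jl}}-1}{e^{c_j}\prod_l u_l^{\nu_{jl}}+1}.$$

It follows that $V\subset\mathbf R(x,u)$, and hence $\mathbf R(y,u)\subset\mathbf R(x,u)$.

The Jacobian of $y$ has rank $n$, since each $x_i$ is an affine combination of the $y_l$. By Ax's theorem, the $n+N$ functions $x_i,u_l$ are algebraically independent. Therefore $\Pi(x,\Theta_1(u),\dots,\Theta_m(u))$ is the zero rational function of independent variables $x$ and $u$. Now replace $u_l$ by $\exp(y_l+s\phi(y_l))$ and leave $x$ unchanged. These values are positive, so no denominator vanishes, and $\Theta_j$ becomes $\tanh(g_j+s\phi(g_j))$. ∎

**Proof of Lemma 1 in discrete time.** Regard all quantities as functions of the input sequence. Let $V_t$ be the real span of

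- the constant $1$,
- the components of $x(0),\dots,x(t)$, and
- the components of $\tanh a(0),\dots,\tanh a(t-1)$.

Put $V_{-1}=\mathbf R$, and let $\mathcal A_t$ be the algebra generated by $V_t$. The components of $z(t)$ and $a(t)$ belong to $V_t$, and those of $\xi(t)$ belong to $\mathcal A_t$.

We prove two statements for all $t\ge0$. In the second, the $A_k$ are formed from the pattern of $R_t$.

- $(F_t)$: If $cz(t)+wx(t)\in V_{t-1}$ for row vectors $c,w$, then $cR_t=0$ and $w=0$.
- $(S_t)$: If (8) holds at time $t$ with $\gamma_k,q_k\in\mathcal A_t$, then all $\gamma_k$ and $q_k$ are zero.

Statement $(F_0)$ holds because $R_0=\{0\}$ and $z(0)=0$.

*$(F_t)$ implies $(S_t)$.* Each $A_k$ is nonconstant on $R_t\times\mathbf R^L$. We can therefore choose $(\zeta,\chi)\in R_t\times\mathbf R^L$ with

$$m_k:=W_{j_k}\zeta+U_{j_k}\chi\ne0\quad\text{for all }k\ge1.$$

By $(F_t)$, the rule $\phi(cz(t)+wx(t)+g)=c\zeta+w\chi$, for $g\in V_{t-1}$, defines a linear functional. Extend it linearly to $V_{t+1}$. It vanishes on the constants and on $a_j(\tau)$ for $\tau<t$, and $\phi(A_k(t))=m_k$.

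Apply Lemma 3 to the functions $a_j(\tau)$ with $\tau\le t$. The coefficients in (8) are polynomials in the inputs and the earlier activations, so they are unchanged. We obtain, for all real $s$,

$$\sum_{k\ge1}\big\{\gamma_k\tanh(A_k(t)+m_ks)+q_k\tanh'(A_k(t)+m_ks)\big\}=q_0 .$$

For $k\ne l$, neither of the functions $A_k(t)\pm A_l(t)$ is identically zero. Otherwise $(F_t)$ would give $A_k\pm A_l=0$ on $R_t\times\mathbf R^L$, and the two classes would coincide. So the values $A_k(t)$ are distinct up to sign on a dense set of input sequences. Lemma 2 gives $\gamma_k=q_k=0$ there for $k\ge1$, and continuity gives this everywhere. Then also $q_0=0$.

*$(S_t)$ implies $(F_{t+1})$.* Suppose $cz(t+1)+wx(t+1)\in V_t$. No other term depends on $x(t+1)$, so $w=0$. By (6),

$$\sum_k(cv_k)\tanh A_k(t)\in V_t .$$

Now $(S_t)$ gives $cv_k=0$ for all $k$, that is, $cR_{t+1}=0$.

This completes the induction. For $t\ge H-1$ the pattern of $R_t$ is that of $R$, so $(S_t)$ contains Lemma 1. ∎

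### 3.4 SEPARATION IN CONTINUOUS TIME

Here the required motion comes from straight lines in the reachable set. Step 1 below is a standard rank argument of control theory (see Krener, 1974). Sontag and Sussmann (1997) obtained state-space directions from the independence of sigmoids when the rows of $U$ are nonzero and distinct up to sign. Steps 2 and 3 obtain such directions without that assumption, and for the system that includes $\xi$.

**Proof of Lemma 1 in continuous time.** Write $p=(z,\xi)$ and $dp/dt=F(p,x)$. The field $F$ is analytic and has at most linear growth in $p$. Its flows therefore exist for all real times and are analytic.

Let $\Gamma_n(x_1,\tau_1,\dots,x_n,\tau_n)$ be the point reached from $0$ after $n$ pieces. It is defined on all of $\mathbf R^{n(L+1)}$, and $\Gamma_0=0$. The images of these maps increase with $n$, and their union is $\Omega$.

*Step 1: a manifold that detects all identities.* Let $\kappa_n$ be the maximal rank of the derivative of $\Gamma_n$. Since $0=\kappa_0\le\kappa_1\le\dots\le2H$, we have $\kappa_n=\kappa_{n+1}$ for some $n\le2H$. By the constant rank theorem, $\Gamma_n$ maps a small neighborhood of a point of rank $\kappa_n$ onto a connected analytic submanifold $S$ of dimension $\kappa_n$.

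Append a piece of value $x$ and duration zero. The image of the derivative of $\Gamma_{n+1}$ then contains both the tangent space $\mathcal T_pS$ and the vector $F(p,x)$. Since $\kappa_{n+1}=\kappa_n$,

$$F(p,x)\in\mathcal T_pS\qquad(p\in S,\ x\in\mathbf R^L). \tag{10}$$

Let $g$ be an analytic function on $\mathbf R^{2H}$ that vanishes on $S$. By (10), all its iterated Lie derivatives along the fields $F(\cdot,x)$ vanish on $S$. Their compositions with $\Gamma_n$ vanish on an open set, and hence everywhere. In particular, these Lie derivatives vanish at $p=0$. Their values there are the partial derivatives of the functions $g\circ\Gamma_m$ with respect to the durations, at zero durations. Thus $g\circ\Gamma_m=0$ for every $m$. We have shown:

$$\text{an analytic function on }\mathbf R^{2H}\text{ that vanishes on }S\text{ vanishes on }\Omega. \tag{11}$$

If $T\ge2H$ and $g\circ\Gamma_T$ vanishes for positive durations, then it vanishes identically. Since $S$ lies in the image of $\Gamma_T$, (11) proves the last assertion of the lemma.

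*Step 2: constant tangent directions.* Let $X$ be the linear span of the $z$-components of $\Omega$. Then $X\subset R$. For now, use the pattern of $X$, so that (6) and (7) hold on $\Omega\times\mathbf R^L$.

By (11) and $0\in\Omega$, an affine function of $(z,x)$ that vanishes on $S\times\mathbf R^L$ vanishes on $X\times\mathbf R^L$. Hence the values $A_k$ are distinct up to sign on a dense subset $\mathcal D$ of $S\times\mathbf R^L$.

Define the subspace

$$Y=\{\zeta\in\mathbf R^H:(\zeta,0)\in\mathcal T_pS\text{ for all }p\in S\}\subset X .$$

Call class $k$ *active* if $U_{j_k}\ne0$ or $W_{j_k}Y\ne0$. Choose $(\zeta,\chi)\in Y\times\mathbf R^L$ such that $m_k=W_{j_k}\zeta+U_{j_k}\chi$ is nonzero for every active class. For an inactive class, $m_k=0$.

The constant field $(\zeta,0)$ is tangent to $S$, so its local flow, which is a translation, preserves $S$. For $p\in S$ and small $s$, the point $p+s(\zeta,0)$ thus lies in $S$ and has the same tangent space as $p$.

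Let $(p,x)\in\mathcal D$, and let $\lambda$ be a real covector that annihilates $\mathcal T_pS$. By (10),

$$\lambda F\big(p+s(\zeta,0),\,x+s\chi\big)=0\quad\text{for small }s .$$

Expand this using (6) and (7). The active classes contribute terms of the form in Lemma 2, with $\gamma_k=\lambda(v_k,0)$. All remaining terms are affine in $s$. Hence $\lambda(v_k,0)=0$ for every active $k$.

It follows that $(v_k,0)\in\mathcal T_pS$ for a dense set of $p$, and by continuity for all $p\in S$. So $v_k\in Y$ for every active $k$.

*Step 3: every class is active.* By (6), each trajectory from $0$ has the form $z=\sum_k y_kv_k$, where

$$\frac{dy_k}{dt}=\rho y_k+\tanh A_k-\tanh b_{j_k},\qquad y_k(0)=0.$$

Suppose that $k$ is inactive. Then $U_{j_k}=0$, and Step 2 gives $W_{j_k}v_l=0$ for every active $l$. Thus

$$A_k=b_{j_k}+\sum_{l\text{ inactive}}(W_{j_k}v_l)\,y_l .$$

The inactive coordinates therefore solve a closed autonomous system for which zero is an equilibrium. By uniqueness, they vanish along every trajectory. Then $A_k$ is constant on $\Omega\times\mathbf R^L$, and hence on $X\times\mathbf R^L$. This contradicts the definition of a class.

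All classes are therefore active, and $\Phi(X)\subset Y\subset X$. This implies $R\subset X$, so $X=R$.

*Step 4: separation.* Suppose that (8) holds on $\Omega\times\mathbf R^L$. For $(p,x)\in\mathcal D$, evaluate it at $(p+s(\zeta,0),x+s\chi)$ for small $s$. All $m_k$ are now nonzero, and each $q_k$ is affine in $s$. Lemma 2 gives $\gamma_k=0$ and $q_k(p,x)=0$ for $k\ge1$. By continuity and (11), these $q_k$ vanish on $\Omega\times\mathbf R^L$. Then so does $q_0$. ∎

### 3.5 REDUCTION PROCEDURE

Theorem 1 shows that a singularity can always be removed by eliminating units.

**Reduction Procedure**

1. Compute $R$ by at most $H$ applications of $\Phi$.
2. Delete the silent units and keep one unit from each class, with
$$W'_{kl}=W_{j_k}v_l,\qquad U'_k=U_{j_k},\qquad b'_k=b_{j_k},\qquad C'=C(v_1,\dots,v_K).$$
3. Delete the units that have no path to the output.
4. If a unit was removed, return to step 1.

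By (6), the state of the network obtained in step 2 is the vector $y$ with $z=\sum_k y_kv_k$. That step therefore preserves the output. Step 3 also preserves it, since a deleted unit feeds neither an output nor a retained unit.

Each repetition lowers the number of units, so the procedure stops. The final network is irreducible or has no hidden units. Its information matrix is positive definite for $T\ge2H$.

## 4 CONSEQUENCES FOR ACTIVE LEARNING

After reduction, the criterion $\mathrm{Tr}[IJ^{-1}]$ is defined for every density on experiments of length $T\ge2H$, provided $I$ and $J$ are finite.

A finite sample already attains the rank in Theorem 1. Fix $\theta$ and draw experiments independently from $r$. As long as the empirical null space is larger than $\ker J$, it contains a direction for which $\delta f$ is a nonzero analytic function. The next experiment removes this direction almost surely. Hence $\operatorname{rank}J$ experiments suffice with probability one.

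Recurrent networks are often started from a prescribed state rather than from rest. For stable networks, irreducibility remains sufficient.

**Corollary 1.** *Consider (2) with output $Ch(T)+\eta'$, parameters $(W,U,\beta,C,\eta')$, and any fixed initial state. Suppose that $h(t)\to h^*$ under zero input. Put $b=Wh^*+\beta$ and $D=\mathrm{diag}(\tanh'b)$. If $DW$ has spectral radius less than one and $(W,U,b,C)$ is irreducible, then the information matrix is nonsingular for all sufficiently large $T$ and every density for which it is finite.*

**Proof.** Since $I_H-WD$ is invertible, the equations $\beta=b-W\tanh b$ and $\eta'=\eta-C\tanh b$ define a local change of parameters. In the new parameters, $z=h-\tanh b$ obeys (1) with $\rho=0$, apart from its initial value.

Under zero input, $z(t)\to0$ and $\xi(t+1)=D(t)W\xi(t)+o(1)$, where $D(t)\to D$. The spectral assumption gives $\xi(t)\to0$.

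By Theorem 1, there are finitely many experiments of length $2H$ whose stacked Jacobian is injective for the network started at rest. Precede each of them by $T-2H$ zeros. As $T\to\infty$, the stacked Jacobian for the prescribed initial state converges to that injective matrix. It is therefore injective for large $T$, and (3) applies. ∎

## 5 EXAMPLES

First, we recover the feedforward theorems. Take $\rho=0$ in discrete time and arrange the units in $d$ layers. Let $U$ feed the first layer, let $W$ connect each layer to the next, and let $C$ read the last. The change of biases in (2) is triangular and hence invertible. The function $f$ is then an ordinary perceptron with $d$ hidden layers, evaluated at $x(T-d)$.

Suppose that every unit has nonzero incoming and outgoing weight vectors. Suppose also that no two units of one layer have the same incoming weights and bias up to sign. The change of biases preserves this last condition. Units in different layers depend on disjoint variables, so induction shows that $R_t$ is the coordinate space of the first $t$ layers for $t\le d$. Every unit also has a path to the output, so the network is irreducible.

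The feedforward information matrix is a principal submatrix of $J$ and is therefore positive definite. This is the nontrivial direction of Fukumizu's theorem for $d=1$, and of Theorem 1.3 of Grohs and Trödler (2026) for general $d$. The converse is elementary. Theorem 1 gives more even at these parameters, since $J$ remains positive definite when all skip and feedback weights are added as free parameters.

Second, consider (4). Here $R$ is spanned by $(1,1)^\top$, so $K=1$, $E_1=I_2$ and $E_0=0$. The vectors $C$ and $CW$ are independent, so $n_1=2$. For $T\ge4$, the $11\times11$ matrix $J$ has rank $8$. Its null space consists of the variations of $W$ and $C$ with zero row sums.

Third, the inputs must be allowed to vary in time. In discrete time, take $\rho=0$, $W=0$, $U=(1,1)^\top$, $C=(1,1)$ and $b=(0,b_2)^\top$ with $b_2\ne0$. This network is irreducible. Hold the input at a constant value $x$ for $T\ge2$ steps, and put $y=\tanh x$. The derivatives of $f$ with respect to $\eta,C_{11},C_{12},b_2,W_{21}$ are combinations of

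$$1,\qquad y,\qquad \tanh(x+b_2),\qquad \tanh'(x+b_2),\qquad y\tanh'(x+b_2).$$

Each of these functions is a polynomial in $y$ of degree at most three, divided by $(1+y\tanh b_2)^2$. The five derivatives thus lie in a space of dimension four. Every design made of constant inputs has a singular information matrix, whereas every density on sequences of length at least four gives a nonsingular one.

## 6 CONCLUSION

We have found the null space and the rank of the information matrix of a recurrent sigmoidal network at every parameter, in discrete and continuous time. For experiments of length at least $2H$ drawn from a density, singularity is caused exactly by silent, unobserved or synchronous units, and these can be eliminated. The theorem assumes a start at rest and a common fixed leak. For other initial states we have proved only the sufficient condition in Corollary 1. We have not determined the least number of pieces needed in continuous time.
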